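# Traffic equilibria with cubic costs draw every analytic algebraic arc, with applications to split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-city traffic model for split variational inequalities, one matrix has to carry an equilibrium of the first city to an equilibrium of the second at every time. We determine what such a matrix can produce. Consider networks with affine demands whose link costs are polynomials with nonnegative coefficients and positive slopes. On a compact horizon, the linear images of their minimum-norm equilibria are exactly the continuous curves made of finitely many closed analytic algebraic arcs. Up to a homothety, each such curve is traced by link flows in a network with cubic costs and a unique equilibrium. This network has many origin–destination pairs, but only one demand varies. Hence every second city in the class can be coupled to a suitably designed cubic first city. For a fixed first city, and almost all costs of a given degree $d\ge2$ in a second city with increasing demands, we give a necessary and sufficient dimension condition for coupling locally in time.

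*Key words and phrases:* Split variational inequality; transfer operator; Wardrop equilibrium; Nash function; universality.

*2020 Mathematics Subject Classification:* 49J40; 90B20; 90C31; 14P20.

## 1. Introduction

For $j=0,1$, let $C_j(t)$ be the set of feasible route flows of a city at time $t\in[0,T]$, and let $B_j$ be its route-cost operator. The equilibria of the city form the set $\mathbf S_j(t)$ of points $x^*\in C_j(t)$ such that

$$\langle B_jx^*,x-x^*\rangle\ge0,\quad\forall x\in C_j(t).\tag{1.1}$$

Given a matrix $F$, called the transfer operator, the split variational inequality problem of Censor et al. [4] asks for a point of

$$\Gamma(t):=\{x\in\mathbf S_0(t)\mid Fx\in\mathbf S_1(t)\}.\tag{1.2}$$

Singh et al. [17] used this problem to model cooperation between two cities. Le [15] recently proposed an inertial self-adaptive method that converges to the minimum-norm solution, and applied it to their model.

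The convergence theorem in [15] assumes that a solution exists. In the traffic example solved there, both equilibrium curves are affine in $t$, and a constant $5\times4$ matrix maps one onto the other. For less special costs it is not clear that any matrix will do. This raises two questions. *Which curves are linear images of the equilibrium curve of a city? Which pairs of cities admit a constant transfer operator?*

Earlier work describes the regularity of equilibrium curves. Hall [8] studied their continuity, and Cominetti et al. [5] their smoothness between changes of the active network. Klimm and Warode [14] computed the whole curve for piecewise linear costs, where it is piecewise linear. Klimm et al. [13] showed that nonlinear potential-based networks with at least three terminals cannot in general be reduced to a size that depends only on the number of terminals. These results do not identify the curves that occur for polynomial costs.

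Universality theorems are known in other settings. Planar linkages draw algebraic curves, by the work of Kempe [12] and of Kapovich and Millson [11]. Datta [6] realized real algebraic varieties as sets of totally mixed equilibria of finite games. These constructions rest on nonconvex constraints or on multiple equilibria. A traffic equilibrium, in contrast, minimizes a convex separable function, and every interaction between two groups of drivers acts in both directions. Closer to our setting, Scellier and Mishra [16] proved that resistive networks with diodes and amplifiers approximate continuous functions. We need exact equality, and have no amplifiers.

Our contributions are the following. Throughout, demands are affine and costs are polynomials with nonnegative coefficients.

1. For costs with positive slopes, we prove that the linear images of minimum-norm equilibrium curves are exactly the piecewise Nash curves of Definition 2.2. Cubic costs and a single varying demand suffice to obtain them all (Theorem 3.1).
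2. We deduce that every second city with positive slopes, of any degree, can be coupled on the whole horizon to a cubic first city with unique equilibria (Corollary 4.1).
3. We fix the first city and take almost any costs of degree $d\ge2$ in a second city with increasing demands. A transfer operator then exists locally in time exactly when the equilibrium polytope of the first city has large enough dimension. Below this threshold, every matrix succeeds at only finitely many times of the interval considered (Theorem 4.1).

Section 2 fixes the model. Section 3 gives the construction and the characterization. Section 4 treats the two-city problem, and Section 5 contains two exact examples.

## 2. Preliminaries

**Definition 2.1.** *A* city *consists of the following data.*

(i) *A finite directed graph with link set $E$, parallel links being allowed, and a nonempty finite set of origin–destination (O–D) pairs. The* routes *are all the simple directed paths joining these pairs, and each pair has at least one.*

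(ii) *A demand vector $\rho(t)$ that is affine in $t$ and positive on $[0,T]$.*

(iii) *For each link, a nonconstant polynomial cost $c_e$ with nonnegative coefficients.*

*The city has* positive slopes *if $c_e'(0)>0$ for all $e$. It is* cubic *if, in addition, all costs have degree at most three.*

Let $A$ and $P$ be the link–route and pair–route incidence matrices. Then

$$C(t)=\{x\ge0\mid Px=\rho(t)\},\qquad Bx=A^\top c(Ax).$$

We impose no capacity bounds.

**Lemma 2.1** (see [2])**.** *A feasible flow is an equilibrium if and only if it uses only cheapest routes, and if and only if it minimizes over $C(t)$ the Beckmann function*

$$\sum_{e\in E}\int_0^{(Ax)_e}c_e(s)\,ds.$$

*Equilibria exist and share one link flow $f(t)$. They form the polytope $\{x\ge0\mid Px=\rho(t),\ Ax=f(t)\}$.*

We write $x^\circ(t)$ for the equilibrium of minimum Euclidean norm.

**Definition 2.2** (see [3])**.** *A function $h$ on a compact interval is* Nash *if it extends analytically to a larger open interval and satisfies $p(t,h(t))=0$ for a nonzero polynomial $p$. A curve $y:[0,T]\to\mathbb R^m$ is* piecewise Nash *if $[0,T]$ is a finite union of closed intervals on each of which all coordinates of $y$ are Nash.*

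In particular, piecewise Nash curves are continuous.

**Lemma 2.2** (see [3, Chapter 2])**.** *Sets defined by first-order formulas in real polynomial inequalities are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable satisfies a nonzero polynomial equation.*

**Lemma 2.3** (see [9, Exercises II.8.4 and III.5.5])**.** *Suppose that $g\ge1$ forms of degree $d\ge2$ on $\mathbb{CP}^{g+1}$ have Jacobian rank $g$ at every common zero. Then their zero set is a smooth irreducible curve whose homogeneous ideal they generate. In particular, it lies in no hyperplane.*

A route is *active* at time $t$ if some equilibrium uses it. By convexity, one equilibrium uses all active routes. A *regime* is an open interval on which the set $R$ of active routes is constant. By Lemma 2.2, finitely many regimes cover all but finitely many points of $[0,T]$.

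On a regime, let $Z=A_R(\ker P_R)$, where the subscript selects the columns in $R$. Let the columns of $M$ be a basis of $Z$. Let $w(t)=w^0+tw^1$ be the link flow obtained by dividing each demand equally among its active routes. Active routes of one pair have equal costs, so

$$f(t)=w(t)+Mu(t),\qquad M^\top c\big(w(t)+Mu(t)\big)=0.\tag{2.1}$$

The function $f$ is continuous on $[0,T]$, because it is bounded and limits of equilibria are equilibria. The Jacobian of (2.1) in $u$ is

$$M^\top\operatorname{diag}\big(c'(f)\big)M.\tag{2.2}$$

It is positive definite on the regime, since links on active routes have positive flow. Hence $u$ is analytic and semialgebraic there.

## 3. Main Results

We first identify a class of polynomials that are Beckmann functions of cubic cities. We then show that algebraic equations can be encoded in this class.

### 3.1. The Proposed Construction

Let $Q=\prod_{i=1}^n[\underline u_i,\overline u_i]$, with $\underline u_i<\overline u_i$, and put

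$$x_i^+=u_i-\underline u_i,\qquad x_i^-=\overline u_i-u_i.$$

These will be the flows on the two routes of the $i$th O–D pair. A *load* is a function $x_i^\sigma$, or a function $x_i^\sigma+x_j^{\sigma'}$ with $i\ne j$, where $\sigma,\sigma'\in\{+,-\}$.

**Definition 3.1.** *A polynomial in $u$ is* representable *on $Q$ if it is the sum of an affine function and a nonnegative combination of squares, cubes and fourth powers of loads.*

Representable polynomials form a convex cone that contains each $u_i^2$. They remain representable when further variables are added to the box.

**Lemma 3.1.** *Let $\Psi$ be a linear combination of monomials $u_iu_j$ and $u_i^2u_j$, with $i=j$ allowed, plus a nonnegative combination of the $u_i^4$. Let $\sigma_k$ be the sum of the absolute values of its coefficients of degree $k$. If $Q\subseteq[-R,R]^n$, then*

$$\Psi+(\sigma_2+6R\sigma_3+30R^2\sigma_4)\|u\|^2$$

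*is representable on $Q$.*

*Proof.* Write $\equiv$ for equality modulo affine functions. Let $v$ be $\pm u_i$, or $\pm u_i\pm u_j$ with $i\ne j$. Then $\ell=v+\omega$ is a load for some constant $\omega$ with $|\omega|\le2R$, and

$$v^2\equiv\ell^2,\qquad v^3+6Rv^2\equiv\ell^3+(6R-3\omega)\ell^2.\tag{3.1}$$

Thus $v^2$ and $\pm v^3+6Rv^2$ are representable. For $i\ne j$, the identities

$$\pm2u_iu_j+u_i^2+u_j^2=(u_i\pm u_j)^2,\qquad 6u_i^2u_j=(u_j+u_i)^3+(u_j-u_i)^3-2u_j^3$$

show that $\pm u_iu_j+\|u\|^2$ and $\pm u_i^2u_j+R(2u_i^2+4u_j^2)$ are representable. The case $i=j$ follows directly from (3.1).

Finally, for $v=u_i$ we have $|\omega|\le R$ and

$$v^4+30R^2v^2\equiv\ell^4+\big(-4\omega v^3+24R|\omega|v^2\big)+\big(30R^2-24R|\omega|-6\omega^2\big)v^2.$$

Each of the three terms is representable. Summing over the monomials of $\Psi$ proves the lemma. ■

The next lemma builds the network. Using long links to keep drivers on mutually crossing routes is an idea of Ackermann et al. [1], who used a grid for atomic congestion games.

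**Lemma 3.2.** *Let $W-\frac58\|u\|^2$ be representable on $Q$, and let $\emptyset\ne S\subseteq\{1,\dots,n\}$. There is a cubic city with $n$ constant demands, one demand $1+2t$, and distinguished routes $r_i^\pm$, with the following property. For each $t\in[0,T]$ its equilibrium is unique, and the flow on $r_i^\pm$ is $x_i^\pm(u^*(t))$, where $u^*(t)$ is the unique minimizer on $Q$ of*

$$W(u)-2t\sum_{i\in S}u_i.\tag{3.2}$$

*The last link of $r_i^\pm$ carries no other flow.*

*Proof.* **Step 1 (Network).** Take $n$ pairs of parallel lines in the plane, with $n$ distinct directions and no three lines concurrent. From the $i$th pair cut out the two long sides $\Sigma_i^\pm$ of a rectangle of length $L$, and orient them in the same direction. Choose $L$ so large that all crossings are interior to these segments.

Replace each crossing point by a *crossing link* of length zero, which both segments traverse. The pieces of the segments become directed links with their Euclidean lengths. Add an origin $o_i$ with *entry links* to the initial points of $\Sigma_i^\pm$. Add a destination $d_i$ with *exit links* from their terminal points. Entry and exit links have length zero. The pair $(o_i,d_i)$ has demand $\overline u_i-\underline u_i$, and $r_i^\pm$ is its route along $\Sigma_i^\pm$.

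Write $S=\{i_1,\dots,i_q\}$. For $k<q$, add a *chain link* of length $2L$ from the initial point of $\Sigma_{i_k}^-$ to $o_{i_{k+1}}$. The last O–D pair joins $o_{i_1}$ to the initial point of $\Sigma_{i_q}^-$ and has demand $1+2t$. Tracing incoming links backwards shows that it has exactly one route. This *clock route* consists of the chain links and the entry links of the $r_i^-$, $i\in S$.

The routes $r_i^\pm$ have length $L$, and every other route from $o_i$ to $d_i$ is longer. This is clear if the route uses a chain link. Otherwise it traces a polygonal line from one short side of the $i$th rectangle to the other. Its length is then at least $L$, with equality only if it runs parallel to $\Sigma_i^\pm$ throughout.

**Step 2 (Costs).** Call a feasible flow *intended* if it uses only the $r_i^\pm$ and the clock route. Intended flows correspond to points $u\in Q$. For such a flow, each load is the flow on an exit link or a crossing link. We assemble the costs in five parts, and compute modulo affine functions of $u$ and functions of $t$ alone.

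(a) For $i\in S$, give the entry link of $r_i^-$ the cost $s$. Its flow is $x_i^-+1+2t$, so it contributes $\frac12u_i^2-2tu_i$ to the Beckmann function.

(b) Give every other link the cost $\delta s$, with $\delta>0$. The four crossing links of the pairs $i$ and $j$ together contribute $2\delta(u_i^2+u_j^2)$. Each remaining link of this kind on $r_i^\pm$ contributes $\frac\delta2u_i^2$. The total is therefore $\sum_i\delta_iu_i^2$, and we choose $\delta$ so small that all $\delta_i\le\frac18$.

(c) The polynomial $W-\sum_i\delta_iu_i^2-\frac12\sum_{i\in S}u_i^2$ is representable. For each term $\alpha\ell^k$ in a representation, add $k\alpha s^{k-1}$ to the cost of the exit or crossing link with flow $\ell$.

(d) Up to a function of $t$, the Beckmann function now differs from (3.2) by a linear form in $u$ with constant coefficients. Cancel its $i$th term by adding a nonnegative constant to the cost of the exit link of $r_i^+$ or of $r_i^-$.

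(e) Add $K$ times its length to the cost of each link. On intended flows this changes the Beckmann function only by a function of $t$.

All costs have nonnegative coefficients, positive slope and degree at most three.

**Step 3 (Equilibrium).** The costs in (a)–(d) are bounded on all feasible flows for $t\in[0,T]$, independently of $K$. For large $K$, Step 1 therefore shows that only $r_i^\pm$ can be cheapest routes from $o_i$ to $d_i$. So every equilibrium is intended, and it minimizes (3.2) on $Q$ by Lemma 2.1. The exit links make this function strictly convex, so its minimizer is unique. ■

### 3.2. Analysis of the Trajectories

The first step of the next proof is a standard reduction for algebraic power series (compare [7]).

**Lemma 3.3.** *Let $h$ be an analytic algebraic germ at $0$ with $h(0)=0$. There are $n$, $R>0$, polynomials $G_2,\dots,G_n$, and analytic germs $\hat u_1(s)=s,\hat u_2(s),\dots,\hat u_n(s)$ vanishing at $0$, such that:*

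(i) *$\hat u_i=G_i(\hat u)$ for $i\ge2$, and $h$ is a linear combination of the $\hat u_i$;*

(ii) *the polynomial $u_1^2+\sum_{i\ge2}(u_i-G_i(u))^2-\frac34\|u\|^2$ is representable on every box in $[-R,R]^n$.*

*Proof.* Let $p(s,h(s))=0$, where $p(s,Y)\ne0$ has minimal degree in $Y$. Then $p_Y(s,h(s))$ is not identically zero. Let $k$ be its order at $0$. Write

$$h=h_0+s^{k+1}\eta,$$

where $h_0$ is the Taylor polynomial of $h$ of degree $k+2$. Thus $\eta=O(s^2)$, and $p_Y(s,h_0)=s^k(\gamma+sr(s))$ with $\gamma\ne0$ and $r$ a polynomial. Taylor expansion in $Y$ gives

$$0=p(s,h_0)+s^{2k+1}\big(\gamma+sr(s)\big)\eta+s^{2k+2}\eta^2H(s,\eta)\tag{3.3}$$

for a polynomial $H$. It follows that $p(s,h_0)$ is divisible by $s^{2k+3}$. Dividing (3.3) by $\gamma s^{2k+1}$, we express $\eta$ as a polynomial in $(s,\eta)$ whose monomials all have degree at least two.

Let $v_1=s,\ v_2=\eta,\ v_3,\dots$ list the germs $s^\alpha\eta^\beta$ with $1\le\alpha+\beta\le N$. For large $N$, the germ $h$ is a linear combination of them. Moreover, each $v_j$ with $j\ge2$ is a homogeneous quadratic form in $v$, because every listed monomial of degree at least two is a product of two listed ones. Diagonalizing these forms, we obtain linear forms $m_l$ and constants $\lambda_{jl}$ with

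$$v_j=\sum_l\lambda_{jl}\,m_l(v)^2,\qquad j\ge2.$$

For $\varepsilon>0$, introduce further germs $\varphi_l,\psi_l$, so that

$$\varphi_l=\varepsilon\,m_l(v),\qquad\psi_l=\varepsilon^{-3}\varphi_l^2,\qquad v_j=\varepsilon\sum_l\lambda_{jl}\psi_l\quad(j\ge2).\tag{3.4}$$

Put $\hat u=(v,\varphi,\psi)$, and let the $G_i$ be the right-hand sides in (3.4). This gives (i).

For (ii), write $u_1^2+\sum_{i\ge2}(u_i-G_i)^2=\|u\|^2+\Psi$. The linear equations in (3.4) contribute quadratic terms to $\Psi$, with $\sigma_2=O(\varepsilon)$. The others contribute

$$-2\varepsilon^{-3}\psi_l\varphi_l^2+\varepsilon^{-6}\varphi_l^4.$$

So $\Psi$ has the form required in Lemma 3.1. First choose $\varepsilon$ with $\sigma_2\le\frac18$. Then choose $R$ with $6R\sigma_3+30R^2\sigma_4\le\frac18$. Lemma 3.1 gives (ii). ■

**Remark 3.1.** *Each square $(u_i-G_i)^2$ has zero gradient on the solution curve. This is why an equation exerts no force on the variables that feed it, although all interactions in a city are symmetric. The term $\varepsilon^{-6}\varphi_l^4$ needed to complete the square is the only source of cubic costs.*

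**Lemma 3.4.** *In a city with positive slopes, $x^\circ$ is piecewise Nash.*

*Proof.* By continuity, (2.1) holds on the closure of each regime. With positive slopes, (2.2) is positive definite at the endpoints too. The analytic implicit function theorem extends $u$ across them, and Lemma 2.2 shows that it is algebraic. Hence $\xi=(\rho,f)$ is piecewise Nash.

Let $N$ be the matrix with $Nx=(Px,Ax)$. By Hoffman's error bound [10], the nonempty polytope $\{x\ge0\mid Nx=\xi\}$ depends continuously on $\xi$ in the Hausdorff distance. So $x^\circ$ is continuous. If $x^\circ(t)$ has support $R$, its restriction to $R$ is the minimum-norm solution of $N_Rx=\xi(t)$, which is linear in $\xi(t)$. The support is piecewise constant by Lemma 2.2. Thus, on each closed interval of a finite partition, $x^\circ$ is a linear function of Nash functions. ■

**Theorem 3.1.** *For a curve $y:[0,T]\to\mathbb R^m$, the following are equivalent.*

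(i) *$y$ is piecewise Nash.*

(ii) *$y(t)=Fx^\circ(t)$ on $[0,T]$ for some city with positive slopes and some constant matrix $F$.*

(iii) *There are $\varepsilon>0$ and a cubic city, with only one nonconstant demand and a unique equilibrium at each time, in which $2m$ fixed routes carry the flows*

$$1+\varepsilon y_l(t)\quad\text{and}\quad1-\varepsilon y_l(t),\qquad l=1,\dots,m,\quad t\in[0,T].$$

*Each of these is also the flow on a single link.*

*Proof.* Lemma 3.4 gives (ii)⇒(i). If (iii) holds, then $y_l$ is the difference of two route flows divided by $2\varepsilon$, which gives (ii).

Assume (i). Fix a coordinate $y_l$, a closed interval on which it is Nash, and a point $t_*$ of that interval. Apply Lemma 3.3 to $h(s)=y_l(t_*+s)-y_l(t_*)$, using the analytic extension from that interval. Choose $\delta\in(0,R]$ such that the germs are defined, and satisfy $|\hat u_i(s)|\le R$, for $|s|\le\delta$.

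Let $J$ be a nondegenerate closed subinterval of the Nash interval that lies in $[t_*-\delta,t_*+\delta]$. Let $\pi_J$ be the nearest-point map from $\mathbb R$ onto $J$. Define

$$Q_J=(J-t_*)\times[-R,R]^{n-1},\qquad W_J(u)=(u_1+t_*)^2+\sum_{i\ge2}(u_i-G_i(u))^2.$$

Then $W_J-\frac34\|u\|^2$ is representable on $Q_J$. Up to a function of $t$,

$$W_J(u)-2tu_1=(u_1+t_*-t)^2+\sum_{i\ge2}(u_i-G_i(u))^2.\tag{3.5}$$

The point $\hat u(\pi_J(t)-t_*)$ lies in $Q_J$, minimizes the first term, and annihilates all the others. It therefore minimizes (3.5) on $Q_J$, for every $t\in[0,T]$. By Lemma 3.3(i), $y_l(\pi_J(t))$ is a fixed affine function of this point.

By compactness, $[0,T]$ can be divided into finitely many such intervals $J$. The sum telescopes:

$$y_l(t)=y_l(0)+\sum_J\big[y_l(\pi_J(t))-y_l(\min J)\big].\tag{3.6}$$

Do this for each $l$, using separate variables for all the resulting boxes. Let $u$ collect these variables, and let $u^*(t)$ collect the minimizers just found. By (3.6), $y_l(t)=\Lambda_l(u^*(t))$ for affine functions $\Lambda_l$.

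Add variables $z\in[-1,1]^m$, and set

$$W(u,z)=\sum W_J+\sum_{l=1}^m\big(z_l-\varepsilon\Lambda_l(u)\big)^2,$$

where the first sum runs over all the boxes. The second sum equals $\|z\|^2$ plus an affine function plus a quadratic form with coefficients $O(\varepsilon)$. For small $\varepsilon$, Lemma 3.1 shows that $W-\frac58\|(u,z)\|^2$ is representable. We also require $|\varepsilon y_l|\le1$ on $[0,T]$.

Let $S$ index the first variables of the boxes $Q_J$. The point $(u^*(t),\varepsilon y(t))$ minimizes each term (3.5) and annihilates the added squares, so it minimizes (3.2). Lemma 3.2 now gives a city in which the two routes belonging to $z_l$, and their exit links, carry $1\pm\varepsilon y_l(t)$. ■

**Remark 3.2.** *Positive slopes cannot be omitted from (ii). Take three parallel links with costs $s$, $1+s^2$ and $1+s^3$, and demand $1+t$. The flow on the second link is asymptotic to $t^{3/2}$ as $t\downarrow0$, so it is not piecewise Nash. Affine costs do not suffice in (iii), since (2.1) then makes the link flows piecewise affine.*

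## 4. Application

We return to the two-city problem (1.2), with a constant matrix $F$.

### 4.1. A Designed First City

**Corollary 4.1.** *For every second city with positive slopes, there are a cubic first city and a matrix $F$ such that, for all $t\in[0,T]$, the set $\Gamma(t)$ consists of one point. This point is the only equilibrium of the first city, and its image is the minimum-norm equilibrium of the second.*

*Proof.* The minimum-norm equilibrium curve of the second city is piecewise Nash by Lemma 3.4. Apply Theorem 3.1(iii) to it, and let $F$ take the scaled differences of the distinguished route flows. ■

The same proof applies to any second variational inequality with a piecewise Nash curve of solutions. Its operator need not be a gradient.

### 4.2. A Fixed First City

The first city in Corollary 4.1 depends on the coefficients of the second. We now fix it in advance.

**Assumption 4.1.** *The first city is arbitrary and fixed. In the second city, the network and the demands are fixed, and every demand is strictly increasing. Its costs are*

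$$c_e(s)=a_e+p_e(s)+b_es^d,\qquad a_e,b_e>0,$$

*where $d\ge2$ and the $p_e$ are fixed polynomials of degree less than $d$ with nonnegative coefficients.*

The choice $d=4$, $p_e=0$ gives the usual Bureau of Public Roads costs.

Let $I$ be an interval that is a regime of both cities. Let $\mathcal S_j$ be the span of the demands and link flows of city $j$, regarded as functions on $I$. Let $\mathcal R$ be the span of the demands of the second city. We use three integers:

- $k_0$ is the dimension of the equilibrium polytope of the first city. It equals $\dim(\ker P_R\cap\ker A_R)$ for that city.
- $g_1$ is the dimension of the space $Z$ in (2.1) for the second city.
- $\kappa=\dim(\mathcal S_0+\mathcal R)-\dim\mathcal S_0$.

Since $\mathcal S_0$ contains a nonzero affine function, $\kappa\in\{0,1\}$. It is zero whenever two demands of the first city are not proportional.

For a subspace $Z\subseteq\mathbb R^E$, call $S\subseteq E$ a *separator* if the coordinate projection $\pi_S$ maps $Z$ into itself. Separators form a Boolean algebra. Its atoms $D$ with $Z_D:=\pi_DZ\ne0$ will be called *districts*. We have $Z=\bigoplus_DZ_D$, and (2.1) splits into one system for each district.

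**Lemma 4.1.** *Let $D$ be a district with $w^1_D\notin Z_D$, and let $\Omega\subset\mathbb C$ be finite. For almost all $(a_e,b_e)_{e\in D}$, the complex solutions $(t,u)$ of (2.1) for $D$ form a smooth irreducible curve $X$ with the following properties.*

(i) *The set $\mathrm{Br}(D)$ of critical values of $t$ on $X$ is finite and disjoint from $\Omega$.*

(ii) *For each $\theta\ne0$, the algebraic function $\langle\theta,u\rangle$ of $t$ is branched over some point of $\mathrm{Br}(D)$, and over no point of $\mathbb C\setminus\mathrm{Br}(D)$.*

*Proof.* We drop the index $D$, put $g=\dim Z$, and work over $\mathbb C$. Each exceptional set of coefficients below is constructible and has measure zero. It therefore lies in a proper algebraic subset, whose real points also have measure zero.

The solutions at infinity are the lines spanned by vectors $v=tw^1+Mu\ne0$ with

$$M^\top(b_ev_e^d)_{e\in D}=0.\tag{4.1}$$

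For nonempty $S\subseteq D$, let $r(S)=\dim\pi_SZ$. Then $\dim(Z\cap\mathbb C^S)\le r(S)$. The inequality is strict for $S\ne D$, since equality would make $S$ a separator.

If $v$ has support $S$, then (4.1) imposes $r(S)$ independent linear conditions on $b$. The lines with support $S$ inside $Z$ form a family of dimension less than $r(S)$. When $S\ne D$, so do the lines with support $S$ inside $Z+\mathbb Cw^1$. Hence, for almost all $b$, every solution of (4.1) has $t\ne0$ and full support.

Normalize $t=1$. Where $v$ has full support, the left side of (4.1) has surjective derivative in $b$. By the parametric form of Sard's theorem, its Jacobian in $u$ is nonsingular at every zero, for almost all $b$.

The finite solutions form the fibre over $-M^\top a$ of the map

$$(t,u)\mapsto M^\top\big(p_e(f_e)+b_ef_e^d\big)_{e\in D},\qquad f=w(t)+Mu.$$

The map $a\mapsto M^\top a$ is onto. By Sard's theorem, for almost all $a$ the point $-M^\top a$ is a regular value of the displayed map, and also of its restriction to each fixed $t\in\Omega$.

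Lemma 2.3 now shows that the projective closure of $X$ is smooth, irreducible and contained in no hyperplane. The function $t$ has a pole at every point at infinity, so it is nonconstant. This proves (i).

The function $h=\langle\theta,u\rangle$ can branch at a finite point only over $\mathrm{Br}(D)$. If it had no finite branch point, it would be rational in $t$. It has no pole over finite $t$, and $h/t$ is bounded at the points at infinity. So $h$ would be affine in $t$, and $X$ would lie in a hyperplane. This contradiction proves (ii). ■

**Lemma 4.2.** *Under Assumption 4.1, for almost all $(a,b)$ and every common regime $I$,*

$$\dim(\mathcal S_0+\mathcal S_1)=\dim\mathcal S_0+g_1+\kappa.\tag{4.2}$$

*Proof.* The link flows of the first city are pieces of finitely many algebraic functions. Let $\Omega$ be the finite set of their branch points in $\mathbb C$.

There are finitely many sets of routes in the second city. Fix one that is the active set on a regime for some $(a,b)$, and let $D$ be one of its districts. The vectors $w^1_D$ and $c(f)_D$ are positive, and the latter is orthogonal to $Z_D$. Hence $w^1_D\notin Z_D$, a condition that does not involve $(a,b)$.

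Different districts have disjoint sets of coefficients. Apply Lemma 4.1 to them in turn, enlarging $\Omega$ by the sets $\mathrm{Br}(D)$ already obtained. All the conditions involved are semialgebraic, so Fubini's theorem applies. For almost all $(a,b)$, the sets $\mathrm{Br}(D)$ are therefore pairwise disjoint and avoid the original $\Omega$.

Suppose that on $I$

$$\sum_D\langle\theta_D,u^D(t)\rangle\in\mathcal S_0+\operatorname{span}\{1,t\},$$

and that some $\theta_D\ne0$. Then $\langle\theta_D,u^D\rangle$ is a linear combination of algebraic functions that are unbranched over $\mathrm{Br}(D)$. So it is unbranched there too, contrary to Lemma 4.1(ii).

Thus the $g_1$ coordinates of $u$ are linearly independent modulo $\mathcal S_0+\operatorname{span}\{1,t\}$. By (2.1), $\mathcal S_1$ is spanned by these coordinates and $\mathcal R$. This gives (4.2). ■

**Theorem 4.1.** *Under Assumption 4.1, the following holds for almost all $(a,b)$ and every common regime $I$.*

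(i) *If $k_0\ge g_1+\kappa$, then each $t_0\in I$ has a neighbourhood on which $\Gamma(t)\ne\emptyset$ for one constant matrix $F$.*

(ii) *If $k_0<g_1+\kappa$, then for every matrix $F$ the set $\{t\in I\mid\Gamma(t)\ne\emptyset\}$ is finite.*

*Proof.* Put $\xi_j=(\rho_j,f_j)$, $\xi=(\xi_0,\xi_1)$ and $Y=\operatorname{span}\{\xi(t)\mid t\in I\}$. Let $\pi_j$ be the two projections of $Y$. Let $N_jx=(P_jx,A_jx)$, restricted to vectors supported on the active routes of city $j$. Then $\dim\ker N_0=k_0$.

Row rank equals column rank, so $\dim Y=\dim(\mathcal S_0+\mathcal S_1)$ and $\dim\pi_0Y=\dim\mathcal S_0$. By (4.2),

$$\dim\ker\pi_0=g_1+\kappa.\tag{4.3}$$

(i) Choose equilibria $x_j^*$ at $t_0$ that are positive on all active routes. Since $\pi_jY\subseteq\operatorname{range}N_j$, there are linear maps $J_j$ on $Y$ with

$$N_jJ_j=\pi_j,\qquad J_j\xi(t_0)=x_j^*.$$

As $\xi(t_0)\notin\ker\pi_0$, the restriction of $J_0$ to $\ker\pi_0$ may be any linear map into $\ker N_0$. By (4.3) we can take it injective. Then $J_0$ is injective, because $\ker J_0\subseteq\ker\pi_0$.

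Choose $F$ with $FJ_0=J_1$. For $t$ near $t_0$, both vectors $J_j\xi(t)$ are nonnegative, so they are equilibria by Lemma 2.1. Hence $J_0\xi(t)\in\Gamma(t)$.

(ii) Suppose that $x(t)\in\Gamma(t)$ for all $t$ in an infinite set $I'\subseteq I$. A nonzero analytic semialgebraic function on $I$ has finitely many zeros. Therefore the vectors $\xi(t)$, $t\in I'$, still span $Y$.

Let $Y'$ be the span of these $x(t)$. The linear map $x\mapsto(N_0x,N_1Fx)$ is defined on $Y'$ and sends it onto $Y$. Also $N_0Y'\subseteq\pi_0Y$. Thus

$$\dim Y\le\dim Y'\le k_0+\dim\pi_0Y.$$

By (4.3), $k_0\ge g_1+\kappa$, a contradiction. ■

**Remark 4.1.** *If the first city has unique route flows, then $k_0=0$. For almost all costs, it can then be coupled on no interval where $g_1\ge1$. So when the second city has a route choice that affects link flows, generic coupling has to use the freedom in decomposing the first city's link flows into route flows.*

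## 5. Exact illustrations

**Example 5.1** (a parabola)**.** Use the network of Lemma 3.2 with $Q=[-1,1]^2$, $S=\{1\}$ and $T=1$. For readability we omit the small slopes of Step 2(b). Apart from the length terms, the nonzero costs are as follows.

| Link | Flow | Cost |
|---|---|---|
| crossing of $r_1^+$ and $r_2^-$ | $2+u_1-u_2$ | $5s^2$ |
| crossing of $r_1^-$ and $r_2^-$ | $2-u_1-u_2$ | $5s^2$ |
| entry of $r_1^-$ | $2+2t-u_1$ | $50s$ |
| exit of $r_1^+$ | $1+u_1$ | $96+4s+s^3$ |
| exit of $r_1^-$ | $1-u_1$ | $s^3$ |
| exit of $r_2^+$ | $1+u_2$ | $40s+10s^2$ |
| exit of $r_2^-$ | $1-u_2$ | $10$ |

The cost of $r_i^+$ minus that of $r_i^-$ is, for $i=1$ and $i=2$ respectively,

$$100(u_1-t)-2u_1(10u_2-u_1^2)\qquad\text{and}\qquad10(10u_2-u_1^2).$$

Both vanish at $u=(t,t^2/10)$. The exit link of $r_2^+$ therefore carries exactly $1+t^2/10$ for $0\le t\le1$.

**Example 5.2** (see [15, Example 5.2])**.** The capacity bounds in that example do not affect its equilibria, and we omit them. Its route-cost operators are those of two networks of parallel links.

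- The first city has two O–D pairs with two links each, costs $s$, and demands $t+2$ and $2t+3$.
- The second city has O–D pairs with two and three links, costs $s^2$, and demands $3t+5$ and $3t+6$.

Replace the costs of the second city by $a_e+b_es^2$, with $a_e>0$ small and $b_e$ close to $1$. All routes remain active on $[0,6]$, and

$$k_0=0,\qquad g_1=3,\qquad\kappa=0.$$

By Theorem 4.1, for almost all such perturbations, every $5\times4$ matrix leaves $\Gamma(t)$ empty outside a finite set of times. Solvability of the original example thus depends on its special coefficients. Corollary 4.1, applied to any further perturbation with positive slopes, restores solvability by redesigning the first city.

## 6. Conclusion

Convexity and separability place no restriction on the shape of an equilibrium curve beyond the piecewise Nash regularity that positive slopes impose. Cubic costs already produce every such curve exactly, up to a homothety. For the two-city problem, this means that a first city can be designed for any second city with positive slopes. If the first city is fixed in advance, local solvability for almost all costs is decided by the inequality $k_0\ge g_1+\kappa$.

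We have not determined whether quadratic costs, or a bounded number of O–D pairs, suffice in Theorem 3.1. We have also not characterized the curves that arise when slopes may vanish. Theorem 4.1(i) is local in time, and we do not have a criterion for one matrix to serve a fixed pair of cities on the whole horizon.
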